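# Multi-objective Contextual Bandits with Similarity Information: The Price of Finding the Easiest Pareto Optimal Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the contextual bandit problem with similarity information and $m$ objectives. Turğay, Öner and Tekin bounded its Pareto regret by $\tilde O(T^{(1+d_p)/(2+d_p)})$, where the Pareto zooming dimension $d_p$ measures a neighborhood of the entire Pareto front. However, one Pareto optimal arm per context suffices to avoid regret. Let $d_o\le d_p$ be the zooming dimension of the easiest objective and $d_s\le d_o$ that of the easiest Pareto optimal arm. This objective and this arm are unknown and may change with the context. We develop an algorithm, Pareto Search Zooming (PSZ), whose Pareto regret is $\tilde O(T^{(1+d^\star)/(2+d^\star)})$ for an explicit $d^\star\le\min\{d_o,d_s+m-1\}$. For two objectives,
$$d^\star=\min\Big\{d_o,\ d_s+1,\ \frac{d_s+d_p}{2}\Big\}.$$
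PSZ is given none of the dimensions, and it also retains the earlier bound up to an absolute constant. We then prove a lower bound that matches up to logarithmic factors for every $m\ge2$ and all $0\le d_s\le d_o\le d_p$.

## 1 INTRODUCTION

Recommender systems, communication networks and clinical decision tools act on side information and are judged by several criteria at once. Turğay, Öner and Tekin [1] modeled such tasks as contextual bandits whose expected reward vector is Lipschitz in the context-arm pair. The loss in a round is the distance of the chosen arm from the Pareto front, and the total loss is the Pareto regret. Their algorithm, Pareto Contextual Zooming (PCZ), has regret $\tilde O(T^{(1+d_p)/(2+d_p)})$.

The lower bound in [1] uses identical objectives, so that the front is a single point. When objectives conflict, the front has many points, and some have far fewer close competitors than others. A learner who was told which expected reward vector to aim at would pay only for the dimension $d_s$ of its competitors. We determine how much of this gain is available to a learner who is not told.

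The answer is the rate $T^{(1+d^\star)/(2+d^\star)}$, where $d^\star$ is the smallest of three numbers. Each corresponds to a strategy.

1. Following the easiest objective at each context gives $d_o$.
2. Searching the whole front for the easiest point gives $d_s+m-1$, however large $d_p$ is.
3. Searching until many separate parts of the front are known, and then settling on a random one, gives an intermediate value $d_h$. For two objectives, $d_h=(d_s+d_p)/2$.

The exponent is strictly better than that of [1] whenever $d_o<d_p$ or $d_s+m-2<d_p$. For two objectives, this is whenever $d_s<d_p$. It also improves on running contextual zooming [2] on the best objective in hindsight. In Example 1 the earlier exponents tend to $1$ as the dimension of the arm set grows, while ours does not grow. For $m=2$ and $(d_s,d_o,d_p)=(0,1,1)$, the earlier bounds give $T^{2/3}$ at best, and we show that the optimal rate is $T^{3/5}$.

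Like the main theorem of [1], our results concern regret. PCZ is also designed to spread its selections over the front. PSZ is not, and Section 6 explains why that goal conflicts with the improved rate.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents PSZ, Section 5 bounds its regret, and Section 6 gives the lower bound. Section 7 concludes. Two technical proofs are in the appendix.

## 2 RELATED WORK

We discuss bandits with similarity information, multi-objective bandits, and their combination, in that order. Table 1 compares the closest results.

**Table 1: Comparison with Related Work.** Each rate is $\tilde O(T^{(1+d)/(2+d)})$.

| Algorithm | $d$ | Contextual | Part of the front learned |
|---|---|---|---|
| Contextual Zooming [2] | $d_z$ of one objective | Yes | Fixed in advance |
| Xue et al. [10] | $d_z$ of objective $i$, for the regret in objective $i$ | No | Fixed by priorities |
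| PCZ [1] | $d_p$ | Yes | All of it |
| PSZ (this paper) | $\min\{d_o,\,d_s+m-1,\,d_h\}$ | Yes | Chosen from the data |

Adaptive discretization of a metric arm set was developed in [3, 4] and extended to contexts by Slivkins [2]. The regret in any one objective is at least the Pareto regret, so [2] gives a Pareto regret bound with the zooming dimension $d_z$ of a preselected objective. Potfer and Perchet [5] refine zooming bounds for one objective on a Euclidean arm set without contexts, and gain when the set of maximizers is large. That refinement is complementary to ours.

Pareto regret for finitely many arms was introduced by Drugan and Nowé [6], and Xu and Klabjan [7] related it to the regrets in the individual objectives. Guan and Xu [8] showed that, with finitely many arms and no contexts, it can be made to scale with the easiest objective. Our term $d_o$ carries their idea to similarity spaces and lets the objective depend on the context. Our other two terms exploit Pareto optimal arms that maximize no objective, which the analysis in [8] does not cover. Balanced play over a finite Pareto set is studied in [9].

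Structured multi-objective problems have been studied with priorities among the objectives [10, 11] and with generalized linear rewards [12]. For Pareto regret in a general similarity space, the bounds of [1] and [2] are the best that we know of.

We borrow several tools. Refining balls optimistically comes from [2, 3], and selecting undominated index vectors from [6, 1]. Drawing an action with probability inversely proportional to its cost is the rule of the Harmonic algorithm [13]. Restarting with growing budgets is in the spirit of [14]. Counting the points of a front on a grid appears in [15], and our change of measure follows [16].

## 3 PROBLEM DESCRIPTION

There are $T\ge2$ rounds and $m\ge 2$ objectives. The contexts $x_1,\dots,x_T\in\mathcal X$ are arbitrary and fixed in advance. In round $t$ the learner sees $x_t$, picks $y_t\in\mathcal Y$, and receives $\mu(z_t)+\kappa_t\in\mathbb R^m$, where $z_t=(x_t,y_t)\in\mathcal P:=\mathcal X\times\mathcal Y$. Conditionally on everything that precedes this reward, $\mathrm E[e^{\lambda\kappa^i_t}]\le e^{\lambda^2/2}$ for all $i$ and all real $\lambda$.

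Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. So that the maxima below exist, we take $\{\mu(x,y):y\in\mathcal Y\}$ to be closed for each $x$.

**Assumption 1.** The learner knows a metric $D\le1$ on $\mathcal P$ such that $\|\mu(z)-\mu(z')\|_\infty\le D(z,z')$ for all $z,z'$.

**Assumption 2.** Conditionally on everything that precedes it, the reward in round $t$ has a distribution that depends only on $z_t$.

Assumption 2 is the usual stochastic model. It is made in [2] and described in the introduction of [1], although the analysis in [1] does not use it. We need it only for the term $d_h$.

**Definition 1 (Pareto regret).** A vector $v$ *dominates* $v'$ if $v\ge v'$ and $v\neq v'$. The Pareto suboptimality gap (PSG) of $(x,y)$ is the infimum of the $\epsilon\ge 0$ for which no $\mu(x,y')$ dominates $\mu(x,y)+\epsilon$. That is,
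$$\Delta(x,y)=\max_{y'}\min_i\big(\mu^i(x,y')-\mu^i(x,y)\big)\in[0,1].$$
The Pareto regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta(z_t)$.

Let $\mathcal F$ be a finite set of nondecreasing functions $\mathbb R^m\to\mathbb R$, each $1$-Lipschitz for $\|\cdot\|_\infty$, that contains the $m$ coordinate functions. By default it contains nothing else, but the user may add linear, Chebyshev or other scalarizations. Let $A_r(S)$ be the largest size of an $r$-packing of $S\subseteq\mathcal P$, that is, of a subset whose points are at mutual distance at least $r$.

**Definition 2 (Profile).** For a policy $\pi:\mathcal X\to\mathcal Y$ and a map $\phi:x\mapsto\phi_x\in\mathcal F$, let
$$\begin{aligned}
\mathcal P^\pi_r&=\{(x,y):\mu(x,y)\ge\mu(x,\pi(x))-12r\},\\
\mathcal P^\phi_r&=\{(x,y):\phi_x(\mu(x,y))\ge\max_{y'}\phi_x(\mu(x,y'))-12r\},\\
\mathcal P_r&=\{(x,y):\Delta(x,y)\le12r\}.
\end{aligned}$$
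Let $0\le d_s\le d_o\le d_p$. An instance has *profile* $(d_s,d_o,d_p)$ *with constant* $p$ if there are $\pi$ and $\phi$ such that, for all $r\in(0,1)$,
$$A_r(\mathcal P^\pi_r)\le pr^{-d_s},\qquad A_r(\mathcal P^\phi_r)\le pr^{-d_o},\qquad A_r(\mathcal P_r)\le pr^{-d_p}.$$

No regularity is required of $\pi$ or $\phi$, and necessarily $p\ge1$. The least admissible $d_p$ is the Pareto zooming dimension of [1]. A constant $\phi$ gives the zooming dimension of [2] for that objective or scalarization.

The ordering $d_s\le d_o\le d_p$ loses nothing. If $\phi$ selects coordinates, then $\mathcal P^\phi_r\subseteq\mathcal P_r$. If $\pi(x)$ maximizes $\phi_x(\mu(x,\cdot))$, then $\mathcal P^\pi_r\subseteq\mathcal P^\phi_r$. In particular, every instance covered by [1] has a profile. Replacing $\pi(x)$ by an arm that dominates it can only shrink $\mathcal P_r^\pi$, so $\pi$ may be taken Pareto optimal.

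**Definition 3.** Let $b=\min\{d_p,m-1\}$. If $d_p\le d_s+m-2$, let $d_h=d_p$. Otherwise let
$$\theta=1-\frac{m-2}{b}\in(0,1],\qquad d_h=\frac{d_s+m-2+\theta d_p}{1+\theta}<d_p .$$
Finally, let $d^\star=\min\{d_o,\ d_s+m-1,\ d_h\}$.

**Example 1.** Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{n+1}$, with the maximum norm. For an unknown $1$-Lipschitz map $c:\mathcal X\to[1/5,4/5]^{n+1}$, let
$$\mu(x,y)=\tfrac12(y_1,1-y_1)+\tfrac14\max\{0,\tfrac1{10}-\|y-c(x)\|_\infty\}.$$
This is a linear trade-off with a hidden knee. All arms with $y_1>0.95$ are Pareto optimal, so $d_p=d_x+n+1$ for large $p$. Each objective is maximized on a face of $\mathcal Y$, so its zooming dimension is at least $d_x+n$. Adding the two coordinates shows that, for small $r$, the pairs in $\mathcal P_r^c$ satisfy $\|y-c(x)\|_\infty\le48r$. Hence we may take $d_s=d_x$, and $d^\star\le d_x+1$ for every $n$.

## 4 THE LEARNING ALGORITHM

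PSZ takes $(\mathcal P,D)$, $T$ and $\delta\in(0,1)$ as inputs. As in [2], it has unrestricted computational access to the similarity space. It runs a sequence of routines. Each routine assigns to every round an observable *charge*, which bounds the PSG with high probability. A routine that exceeds its budget of charges is abandoned. Let $\Lambda=\log(4mT/\delta)$ and $L=\lceil\log_2T\rceil$.

**Balls and indices.** A *table* is a collection of balls with radii in $\{1/2,1/4,\dots\}$. To *record* round $t$ in a table at radius $r$, we first add the ball $\{z:D(z,z_t)<r\}$. We then give the reward to every ball of radius $r$ in the table that contains $z_t$ and holds fewer than $n_r=\lceil32\Lambda r^{-2}\rceil$ rewards. A round recorded at radius $r$ is charged $12r$.

A ball $B$ of radius $r$ is *full* once it holds $n_r$ rewards. If their average is $\hat\mu_B$, its index $g_B\in r\mathbb Z^m$ is
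$$g_B^i=r\lceil\hat\mu_B^i/r+11/4\rceil .$$

Every routine keeps a *public* table. At the start of round $t$, let $\rho(y)$ and $g(y)$ be the radius and the index of the smallest full public ball containing $(x_t,y)$, with ties broken by age. If there is no such ball, $y$ is *new* and $\rho(y)=1$. To *play $y$ publicly* is to select it and record the round in the public table at radius $\rho(y)/2$. A *lottery* over a finite list of arms draws an entry $y$ with probability proportional to $1/\rho(y)$ and plays it publicly.

**Corners.** Suppose no arm is new. A *corner* is a pair $(a,\sigma)=(g(y),\rho(y))$ such that no $g(y')$ dominates $a$. We fix one such $y$ and call it the corner's arm. There are finitely many indices, so every $g(y)$ satisfies $g(y)\le a$ for some corner. The *rivals* of a corner are the arms in
$$\mathcal Y(a,\sigma)=\{y: g(y)-\rho(y)/2\ge a-6\sigma\},$$
which include its own arm.

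A *dyadic cube* is a set $Q=s(u+[0,1)^m)$, where $u\in\mathbb Z^m$ and $s$ is an integer power of two. We write $3Q=s(u+[-1,2]^m)$. For a corner $(a,\sigma)$, let $s\ge128\sigma$ be the least power of two such that $g(y)\le a+s$ for all its rivals. The corner's *home* is the dyadic cube of side $s$ that contains $a$. Note that homes lie in the space of reward vectors, which is common to all contexts.

**Routine SCALAR($\mathcal G$)**, for $\mathcal G\subseteq\mathcal F$. In each round:

1. If some arm is new, play it publicly.
2. Otherwise, for each $f\in\mathcal G$ choose a corner maximizing $f(a)$, and hold a lottery over the arms of these $|\mathcal G|$ corners.

**Routine SEARCH($\epsilon,k$).** This routine also keeps a *private* table. Let $\rho'(y)$ and $g'(y)$ be defined like $\rho(y)$ and $g(y)$, but from both tables together. At the start, mark each dyadic cube independently with probability $q=\min\{1,(\log T)/k\}$. The marks can be drawn when first needed. In each round, carry out the first step that applies.

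1. If some arm is new, play it publicly.
2. If some corner has $\sigma\le\epsilon$, play its arm publicly.
3. If the corners have at least $k$ distinct homes, look for a corner $(a,\sigma)$ with a marked home.
   - If there is one, select a rival $y$ of it that maximizes $\min_i(g'^i(y)-a^i)$. Record the round in the private table at radius $\rho'(y)/2$.
   - If there is none, select any arm, record nothing and charge $1$.
4. Hold a lottery over the arms of all corners.

All arbitrary choices in steps 1, 2 and 4 depend only on $x_t$ and the public table. The purpose of the private table is to keep the public one independent of the marks.

The *catalog* consists of SCALAR($\mathcal F$) and all routines SEARCH($\epsilon,k$) with $\epsilon\in\{2^{-1},\dots,2^{-L}\}$ and $k\in\{1,2,4,\dots,2^L,\infty\}$. It has $R=1+L(L+2)$ members. A *run with budget $W$* starts a routine with empty tables and fresh marks, and ends as soon as its total charge exceeds $W$. Let $h=\lceil\log_2(2/\delta)\rceil$.

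**Algorithm 1 (Pareto Search Zooming).** For $W=8,16,32,\dots$, until $T$ rounds have been played, execute the following *phase*.

1. Run SCALAR on the first coordinate function alone, with budget $hRW$.
2. Run each member of the catalog $h$ times, each time with budget $W$.

## 5 REGRET ANALYSIS

Fix an instance with profile $(d_s,d_o,d_p)$ and constant $p$, together with the maps $\pi$ and $\phi$ of Definition 2. In this section $C$ denotes constants that depend only on $m$, $|\mathcal F|$, $p$ and the profile. We first show that charges bound the regret, then count corners, and finally bound the charges. The first lemma is proved in Appendix A.

**Lemma 1.** With probability at least $1-\delta/2$, every ball $B$ that becomes full satisfies, with $r$ its radius,
$$\mu(z)+r/2\le g_B\le\mu(z)+6r\qquad\text{for all }z\in B.\tag{1}$$

Call a round *clean* if (1) holds for all balls that became full before it.

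**Lemma 2.** For any table, radius $r$ and $S\subseteq\mathcal P$, at most $n_rA_r(S)$ rounds with $z_t\in S$ are recorded in that table at radius $r$. Consequently, if $A_r(S_r)\le pr^{-d}$ for all $r$, then the rounds recorded in the table at a radius $r\ge\epsilon$ with $z_t\in S_r$ have total charge at most $792p\Lambda\epsilon^{-1-d}$.

*Proof.* Join two of these rounds if their pairs are at distance less than $r$. A pair recorded at radius $r$ lies in no full ball of that radius in the table. So the ball added in round $t$ receives the reward of round $t$ and of every later neighbor of $t$. Thus $t$ has at most $n_r-1$ later neighbors. Coloring greedily from the last round to the first uses at most $n_r$ colors, and each color class is an $r$-packing of $S$.

For the second claim, use $n_r\le33\Lambda r^{-2}$ and sum $12r\,n_r\,pr^{-d}$ over the radii $r\ge\epsilon$. ∎

**Lemma 3.** Consider a clean round in which no arm is new.

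(i) The arm of a corner $(a,\sigma)$ has PSG at most $6\sigma$.

(ii) The arm $y$ of some corner $(a,\sigma)$ satisfies $(x_t,y)\in\mathcal P^\pi_{\sigma/2}$. The arm $y$ of any corner $(a,\sigma)$ maximizing $\phi_{x_t}(a)$ satisfies $(x_t,y)\in\mathcal P^\phi_{\sigma/2}$.

(iii) If a corner has home $Q$ of side $s$, then each of its rivals satisfies $\rho(y)\le s$ and $\mu(x_t,y)\in3Q$.

(iv) A rival $y$ selected in step 3 of SEARCH has PSG at most $6\rho'(y)$.

*Proof.* Write $\mu(y)=\mu(x_t,y)$. By (1), the arm $y$ of a corner satisfies $\mu(y)\ge a-6\sigma$.

(i) Otherwise some $\mu(y')$ exceeds $a$ in every coordinate. Then $g(y')\ge\mu(y')$ dominates $a$.

(ii) For the first claim take a corner with $a\ge g(\pi(x_t))\ge\mu(\pi(x_t))$. For the second, write $f=\phi_{x_t}$. For every $y'$,
$$f(\mu(y))\ge f(a)-6\sigma\ge f(g(y'))-6\sigma\ge f(\mu(y'))-6\sigma .$$

(iii) A rival satisfies $g(y)\ge a+\rho(y)/2-6\sigma$. As $a$ is undominated, $\rho(y)\le12\sigma\le s$. Hence
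$$a-s\le a-78\sigma\le g(y)-6\rho(y)\le\mu(y)\le g(y)\le a+s.$$

(iv) The corner's own arm is a rival with $g'\ge a-6\sigma$, so the selected rival has $g'(y)\ge a-6\sigma$. If its PSG exceeded $6\rho'(y)$, some $\mu(y')$ would exceed $g'(y)$ in every coordinate. Then $g(y')-\rho(y')/2\ge\mu(y')\ge a-6\sigma$, so $y'$ would be a rival. Since $g'(y')\ge\mu(y')$, this contradicts the choice of $y$. ∎

A new arm is recorded at radius $1/2$, where all three sets of Definition 2 equal $\mathcal P$. Therefore every clean round recorded at radius $r$ has $z_t\in\mathcal P_r$, and in every clean round the PSG is at most the charge.

The next lemma shows that separate regions of the reward space share the packing number between them.

**Lemma 4.** Let $s\ge r$ be a power of two. Summing over the dyadic cubes of side $s$,
$$\sum_Q A_r\big(\mathcal P_r\cap\mu^{-1}(3Q)\big)\le4^mA_r(\mathcal P_r).$$

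*Proof.* Divide the cubes into $4^m$ classes according to $u\bmod4$. Within a class, the sets $3Q$ are at distance at least $s$ in the maximum norm. By Assumption 1, their preimages are at distance at least $s\ge r$. So $r$-packings of the sets in one class together form an $r$-packing of $\mathcal P_r$. ∎

The main geometric step shows that a front with few homes has few corners.

**Lemma 5.** In a clean round that reaches step 4 of SEARCH($\epsilon,k$), there are at most $C\epsilon^{-(m-1)}$ corners. If $d_p>d_s+m-2$, there are also at most $CL^2k^\theta\epsilon^{-(m-2)}$ corners.

*Proof.* By (1) and $D\le1$, all indices lie in a cube of side $4$. All corners have $\epsilon<\sigma\le1/2$, so all homes have side between $256\epsilon$ and $64$. Thus at most $L$ radii and $L$ sides occur.

The corners of radius $\sigma$ lie in $\sigma\mathbb Z^m$, and none dominates another. Deleting any one coordinate is therefore injective on them. So there are at most $(4/\sigma+1)^{m-1}$ of them, and summing over $\sigma$ gives the first claim.

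*The number of homes of side $s$ is at most $Cs^{-b}$.* For an integer $j\ge1$, every point of $Q+js$ dominates every point of $Q$. So each diagonal of the grid of cubes contains at most one home, which leaves at most $Cs^{-(m-1)}$ homes. This suffices when $1\le s\le64$. When $s<1$, Lemma 3(i) and (iii), applied to the corner's own arm, show that $\mathcal P_s\cap\mu^{-1}(3Q)$ is nonempty for every home $Q$. Lemma 4 then gives the further bound $4^mps^{-d_p}$.

*A cube $Q$ of side $s$ is the home of at most $C(s/\sigma)^{m-2}$ corners of radius $\sigma$.* If $s=128\sigma$, then $Q$ contains only $128^m$ grid points. Otherwise, by the minimality of $s$, each such corner $a$ has a rival $y$ and a coordinate $i$ with
$$g^i(y)>a^i+s/2,\qquad g(y)\ge a-6\sigma .$$
Divide the corners into $m2^m$ groups according to $i$ and the dyadic cube of side $s/2$ that contains $a$. If $a'$ is in the group of $a$, then $g^i(y)>a'^i$. Since $g(y)$ does not dominate $a'$, it is impossible that $a'^j\le a^j-6\sigma$ for all $j\ne i$.

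Now delete coordinate $i$. This maps the group injectively into an $(m-1)$-dimensional grid with at most $s/\sigma$ points per side. That grid is covered by at most $(m-1)(s/\sigma)^{m-2}$ lines in the direction $(1,\dots,1)$. By the preceding paragraph, each line contains at most six images. The bound follows.

Step 4 is reached only if there are fewer than $k$ homes. Since $b(1-\theta)=m-2$, the number of homes of side $s$ is at most
$$\min\{k,Cs^{-b}\}\le k^\theta(Cs^{-b})^{1-\theta}\le Ck^\theta s^{-(m-2)}.$$
So each pair $(\sigma,s)$ accounts for at most $Ck^\theta\sigma^{-(m-2)}$ corners. Summing over at most $L^2$ pairs proves the second claim. ∎

The *cost* of a run is the total charge of its clean rounds.

**Lemma 6.** Conditionally on the history before it starts, a run has expected cost at most

(i) $C\Lambda T^{(1+d_o)/(2+d_o)}$ for SCALAR($\mathcal F$);

(ii) $C\Lambda(T\epsilon+\epsilon^{-(d_s+m)})$ for SEARCH($\epsilon,\infty$);

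(iii) $C\Lambda^3\big(T\epsilon+k^\theta\epsilon^{-(d_s+m-1)}+k^{-1}\epsilon^{-(1+d_p)}\big)$ for SEARCH($\epsilon,k$) with $k<\infty$, provided that $d_p>d_s+m-2$ and Assumption 2 holds.

*Proof.* We let the run continue to round $T$ regardless of its budget, which can only increase its cost.

Consider a lottery whose entries would be charged $c_1,\dots,c_n$, and let $Z=\sum_j1/c_j$. Entry $j$ is drawn with probability $1/(Zc_j)$, so every entry contributes the same amount $1/Z$ to the conditional expected charge. Whether a round is clean is determined before the draw. Hence the following principle holds. *If every clean lottery has at most $K$ entries, at least one of which is useful, then the expected charge of the clean lotteries is at most $K$ times the expected charge of those in which a useful entry is drawn.* We regard playing a new arm as a lottery with one entry.

(i) Call $y$ useful if $(x_t,y)\in\mathcal P^\phi_{\rho(y)/2}$. By Lemma 3(ii), the principle applies with $K=|\mathcal F|$. By Lemma 2, the useful draws are charged at most $12T\epsilon+792p\Lambda\epsilon^{-1-d_o}$ in total, for any $\epsilon>0$. Take $\epsilon=T^{-1/(2+d_o)}$.

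(ii) Call $y$ useful if $(x_t,y)\in\mathcal P^\pi_{\rho(y)/2}$. Steps 1 and 4 record at radii at least $\epsilon$. By Lemmas 2 and 3(ii), their expected cost is at most
$$792Kp\Lambda\epsilon^{-1-d_s},\tag{2}$$
where $K$ is any applicable bound from Lemma 5. All rounds recorded at radii below $\epsilon$, including those of step 2, are charged at most $6T\epsilon$ in total. For $k=\infty$, step 3 never occurs, and we take $K=C\epsilon^{-(m-1)}$.

(iii) Take $K=CL^2k^\theta\epsilon^{-(m-2)}$ in (2). It remains to treat step 3.

Which step applies in round $t$ is determined by $x_t$ and the public table. Step 3 leaves that table unchanged. In the other steps, the distribution of the arm depends only on $x_t$ and the public table. By Assumption 2, the distribution of the reward depends only on the selected pair. As the contexts are fixed, induction on $t$ shows that the public table at the start of round $t$ is independent of the marks.

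The homes are determined by $x_t$ and the public table. So the probability that round $t$ has at least $k$ homes, none of them marked, is at most $(1-q)^k\le1/T$. Such rounds contribute at most $1$ to the expected cost.

Now consider a clean round recorded privately at a radius $r\ge\epsilon$. Since $\rho'\le\rho$, Lemma 3(iii) and (iv) show that $z_t$ lies in
$$S_r=\bigcup_Q\big(\mathcal P_r\cap\mu^{-1}(3Q)\big),$$
where $Q$ ranges over the marked cubes with side in $[r,64]$. Packing numbers are subadditive, so Lemma 4 gives
$$\mathrm E[A_r(S_r)]\le q(L+7)4^mpr^{-d_p}.$$
By Lemma 2, the expected cost of these rounds is at most
$$\sum_{r\ge\epsilon}12r\,n_r\,\mathrm E[A_r(S_r)]\le C\Lambda Lq\,\epsilon^{-1-d_p}.$$
Finally, $L\le2\Lambda$ and $q\le\Lambda/k$. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that the instance has profile $(d_s,d_o,d_p)$ with constant $p$. With probability at least $1-\delta$, PSZ satisfies
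$$\mathrm{Reg}(T)\le\min\Big\{C\Lambda^6\,T^{\frac{1+d^\star}{2+d^\star}},\ \ C_0\,p\Lambda\,T^{\frac{1+d_p}{2+d_p}}\Big\},$$
where $C_0$ is an absolute constant. Without Assumption 2, the same holds with $\min\{d_o,d_s+m-1\}$ in place of $d^\star$.

*Proof.* On the event of Lemma 1 all rounds are clean, so the regret is at most the total charge. No round is charged more than $6$, so no run is charged more than twice its budget. Hence the phases up to and including phase $W$ are charged at most $8hRW$ in total.

For the second bound, apply Lemma 2 with $S_r=\mathcal P_r$ and $\epsilon=T^{-1/(2+d_p)}$. On the event of Lemma 1, the first run of any phase is charged at most $W_0=804p\Lambda T^{(1+d_p)/(2+d_p)}$. So PSZ never leaves the first phase with $hRW\ge W_0$, and its regret is at most $\max\{16W_0,64hR\}$. The second bound follows because $hR=O(\Lambda\sqrt T)$.

For the first bound, let $\epsilon_0=T^{-1/(2+d^\star)}$, and let $\epsilon$ be the power of two in $(\epsilon_0/2,\epsilon_0]$. We claim that some member of the catalog has expected cost at most
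$$W^\star=C\Lambda^3T^{(1+d^\star)/(2+d^\star)},$$
where we may assume $W^\star\ge4$. If $d^\star=d_o$, use Lemma 6(i). If $d^\star=d_s+m-1$, use Lemma 6(ii).

Otherwise $d^\star=d_h<\min\{d_o,d_s+m-1\}$, and so $d_p>d_s+m-2$. Let $\gamma=d_p-d_h$. Definition 3 gives
$$d_h=d_s+m-2+\theta\gamma,$$
so $\theta\gamma<1$. If $b=m-1$, this means $\gamma<m-1$. If $b<m-1$, then $\gamma\le d_p<m-1$. In both cases $\gamma<2+d_h$, so $\epsilon_0^{-\gamma}\le T$. The catalog therefore contains a value $k\in[\epsilon_0^{-\gamma},2\epsilon_0^{-\gamma})$. With this $k$, all three terms in the parentheses of Lemma 6(iii) are at most $C\epsilon_0^{-1-d_h}$. This proves the claim.

Consider the first phase with $W\ge2W^\star$, so that $W\le4W^\star$. By Markov's inequality, each of the $h$ runs of the chosen routine in this phase has cost above $W$ with conditional probability at most $1/2$. On the event of Lemma 1, the phase can be completed only if all $h$ costs exceed $W$. That has probability at most $2^{-h}\le\delta/2$. Thus, with probability at least $1-\delta$, the event of Lemma 1 holds and $\mathrm{Reg}(T)\le32hRW^\star$. Since $hR=O(\Lambda^3)$, the first bound follows.

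Without Assumption 2, the same argument applies with parts (i) and (ii) of Lemma 6 alone. ∎

**Corollary 1.** Under Assumptions 1 and 2, PSZ with $\delta=1/T$ satisfies $\mathrm E[\mathrm{Reg}(T)]\le C(\log T)^6\,T^{(1+d^\star)/(2+d^\star)}$.

*Proof.* The regret is at most $T$ on the event excluded in Theorem 1. ∎

## 6 LOWER BOUND

We now show that $d^\star$ cannot be reduced for any profile.

**Theorem 2.** For every $m\ge2$ and $0\le d_s\le d_o\le d_p$, there are $p,c>0$ with the following property. For every $T$ there is a finite similarity space with a single context on which every learner has
$$\mathrm E[\mathrm{Reg}(T)]\ge c\,T^{(1+d^\star)/(2+d^\star)}$$
for some instance that satisfies Assumptions 1 and 2 and has profile $(d_s,d_o,d_p)$ with constant $p$.

*Proof.* **Parameters.** Write $d=d^\star$ and $e=d-d_s$, so that $0\le e\le b$. There are $\beta\in[0,1]$ and $\gamma\ge0$ with
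$$\gamma+(m-2)\beta=e,\qquad\gamma\le b(1-\beta),\qquad\gamma+d\le d_p.\tag{3}$$
If $e\le m-2$, take $\gamma=0$ and $\beta=e/(m-2)$, with $\beta=0$ when $m=2$. Otherwise $d_p>d_s+m-2$, and we take $\gamma=(e-m+2)/\theta$ and $\beta=1-\gamma/b$. Then $\beta\ge0$ because $e\le b$, and the last condition in (3) is equivalent to $d\le d_h$.

For a small constant $c_0>0$, let $\epsilon=c_0T^{-1/(2+d)}$ and $\lambda=(2^{14}m^2\epsilon)^{-1}\ge1$. Put
$$u=\lceil\lambda^{\gamma/(m-1)}\rceil,\quad w=\lceil\lambda^\beta\rceil,\quad s=256mw\epsilon,\quad H=8\lceil\lambda^d\rceil,\quad M=16\lceil\lambda^{d_s}\rceil .$$
By (3), $uw\le4\lambda$, and so $mus\le1/16$.

**Arms.** The *sites* and the *offsets* are, respectively, the vectors
$$s\Big(\alpha_1,\dots,\alpha_{m-1},-\sum_i\alpha_i\Big)\qquad\text{and}\qquad\epsilon\Big(0,\eta_1-w,\dots,\eta_{m-2}-w,-\sum_i\eta_i\Big),$$
where $\alpha_i\in\{0,\dots,u-1\}$ and $\eta_i\in\{0,\dots,w-1\}$. For $m=2$ the only offset is $0$. Each arm $y$ has a *base* $v_y\in\mathbb R^m$, and there are three kinds of arms:

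- an *outer block* of $H$ arms with base $(1/2,-1/2,0,\dots,0)$;
- for each site, a *block* of $H$ arms whose base is that site;
- for each site and each offset, $M$ *satellites* whose base is their sum.

All bases outside the outer block have maximum norm at most $1/16$. By (3), there are $u^{m-1}w^{m-2}M\ge16\lambda^d\ge H$ satellites.

Distinct arms in one block are at distance $\epsilon$. All other distinct arms $y,y'$ are at distance $\|v_y-v_{y'}\|_\infty+14\epsilon$. This distance is the sum of a pseudometric and an ultrametric, so it is a metric, and it is at most $1$.

**Rewards.** In each block, including the outer one, choose an arm uniformly and *raise* its mean to $v_y+\epsilon$. Among all satellites, choose one arm $y^\star$ uniformly and raise its mean to $v_{y^\star}+14\epsilon$. Every other arm has mean $v_y$. The noise is independent $N(0,I_m)$. Assumptions 1 and 2 hold. Appendix B shows that every such instance has the required profile, with $p$ independent of $T$.

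Offsets are nonpositive. So every unraised arm is beaten by at least $\epsilon$ in all objectives by the raised arm of its own block, or of the block at its site. If $V$ counts the selections of raised arms, then $\mathrm{Reg}(T)\ge\epsilon(T-V)$.

**Change of measure.** Fix the choice of raised arms, and let $\mathrm E_0$ refer to the environment in which every mean equals its base. The Kullback–Leibler divergence of the history under that environment from the history under the instance is at most $98m\epsilon^2\,\mathrm E_0[V]$. Pinsker's inequality gives
$$\mathrm E[V]\le\mathrm E_0[V]+7T\epsilon\sqrt{m\,\mathrm E_0[V]} .$$
Each arm is raised with probability at most $1/H$, so the average of $\mathrm E_0[V]$ over the choices is at most $T/H$. By Jensen's inequality, the average of $\mathrm E[V]$ is at most
$$T/H+7T\sqrt{m\epsilon^2T/H}\le T/4.\tag{4}$$
The last step holds for small $c_0$, because $H\ge8$ and $\epsilon^2T/H\le c_0^{2+d}(2^{14}m^2)^d$. Hence some instance has expected regret at least $3\epsilon T/4$. ∎

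**Remark (fairness).** Keep only the outer block, with $d=d_p$, and add one arm with base and mean $0$. This instance has profile $(0,0,d_p)$, as witnessed by the added arm and the second objective. So PSZ has regret $\tilde O(\sqrt T)$. There are exactly two Pareto optimal arms, one of them in the block. By (4), a learner that always devotes at least half of its rounds to the block in expectation has regret at least $\epsilon T/4=\Omega(T^{(1+d_p)/(2+d_p)})$ on some such instance. Treating the parts of the front equally can therefore force the rate of [1].

## 7 CONCLUSION

We have shown that the minimax Pareto regret over instances with profile $(d_s,d_o,d_p)$ and a sufficiently large constant $p$ is $T^{(1+d^\star)/(2+d^\star)}$, up to logarithmic factors. One algorithm attains this rate for all profiles in arbitrary similarity spaces. Not knowing the easiest Pareto optimal arm costs at most $m-1$ extra dimensions. We have not optimized the logarithmic factors or the constant $C$, which grows at least exponentially in $m$ in our proof. It remains open whether the exponent can be lowered when the similarity space is Euclidean.

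## References

[1] E. Turğay, D. Öner, and C. Tekin, "Multi-objective contextual bandit problem with similarity information," in *Proc. AISTATS*, 2018. arXiv:1803.04015.

[2] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, vol. 15, 2014.

[3] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. STOC*, 2008.

[4] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *JMLR*, vol. 12, 2011.

[5] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[6] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," in *Proc. IJCNN*, 2013.

[7] M. Xu and D. Klabjan, "Pareto regret analyses in multi-objective multi-armed bandit," in *Proc. ICML*, 2023.

[8] C. Guan and M. Xu, "Are stochastic multi-objective bandits harder than single-objective bandits?" arXiv:2604.07096, 2026.

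[9] M. Xu, "Balanced sampling in stochastic multi-objective bandits," arXiv:2610.35551, 2026.

[10] B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, and Q. Zhang, "Lexicographic Lipschitz bandits: New algorithms and a lower bound," *JMLR*, vol. 26, no. 223, 2025.

[11] C. Tekin and E. Turğay, "Multi-objective contextual multi-armed bandit with a dominant objective," *IEEE Trans. Signal Processing*, vol. 66, 2018.

[12] S. Lu, G. Wang, Y. Hu, and L. Zhang, "Multi-objective generalized linear bandits," in *Proc. IJCAI*, 2019.

[13] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM J. Research and Development*, vol. 38, 1994.

[14] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[15] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.

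[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.

## APPENDIX

### APPENDIX A - PROOF OF LEMMA 1

Fix a round $t$ and an objective $i$, and condition on everything that precedes the reward of round $t$. This determines whether a ball $B$ is added in that round, and its radius $r$. For $\tau\ge t$, let $\chi_\tau$ indicate that $B$ receives the reward of round $\tau$. It is determined before $\kappa_\tau$ is drawn. So for $\lambda=\pm r/4$, the process
$$\exp\Big(\sum_{\tau=t}^{t'}\chi_\tau\big(\lambda\kappa^i_\tau-\lambda^2/2\big)\Big),\qquad t'\le T,$$
is a nonnegative supermartingale with mean at most $1$.

Suppose $B$ becomes full and its average noise in objective $i$ exceeds $r/4$ in absolute value. Then one of the two processes ends above $\exp(n_rr^2/32)\ge e^\Lambda$. By Markov's inequality and a union bound over $t$, $i$ and the sign, this happens for some ball with probability at most $2mTe^{-\Lambda}=\delta/2$.

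Otherwise, since any two points of $B$ are within distance $2r$, Assumption 1 gives $\|\hat\mu_B-\mu(z)\|_\infty\le9r/4$ for all $z\in B$. Combining this with $\hat\mu_B+11r/4\le g_B\le\hat\mu_B+15r/4$ yields (1). ∎

### APPENDIX B - THE PROFILE OF THE INSTANCES IN THEOREM 2

Here $C$ depends only on $m$ and $(d_s,d_o,d_p)$. We take $\pi=y^\star$ and let $\phi$ select the first coordinate. We use three facts.

- If $r>28\epsilon$, the arms of an $r$-packing have bases more than $r/2$ apart.
- A set of diameter $\ell$ in a $j$-dimensional affine subspace of $\mathbb R^m$ contains at most $C(1+\ell/r)^j$ points that are mutually at least $r/4$ apart.
- Sites have coordinate sum $0$. Offsets have first coordinate $0$, entries in $[-s/256,0]$, and a common coordinate sum in $[-s/256,0]$.

**The bound for $d_p$.** We bound the packing numbers of the whole arm set. By (3), there are at most $C\lambda^{\gamma+d}\le C\epsilon^{-d_p}$ arms. This settles $r\le28\epsilon$.

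Since $s\le C\lambda^{\beta-1}$, (3) also gives $u^{m-1}\le C\lambda^{b(1-\beta)}\le Cs^{-b}$. For $28\epsilon<r\le s$, a packing has at most $Cu^{m-1}(s/r)^{m-2}$ arms, because the offsets lie in an $(m-2)$-dimensional affine subspace. The function $u^{m-1}(s/r)^{m-2}r^b$ is monotone in $r$. It is at most $C$ at $r=s$, and at most $C\lambda^{e-b}\le C$ at $r=\epsilon$. So the packing has at most $Cr^{-b}$ arms.

For $r>s$, the arms of a packing outside the outer block belong to sites that are at least $r/4$ apart. The sites lie in a hyperplane and have diameter at most $mus$. So the packing has at most
$$C\big(1+u^{m-1}(s/r)^{m-1}\big)\le C\big(1+s^{-b}(s/r)^b\big)\le Cr^{-b}$$
arms. As $b\le d_p$, we obtain $A_r(\mathcal P_r)\le Cr^{-d_p}$ for all $r\in(0,1)$.

In particular, every packing number is at most $C$ when $r>1/50$. We assume $r\le1/50$ from now on.

**The bound for $d_o$.** The best mean in the first objective is $1/2+\epsilon$, and arms outside the outer block have mean at most $1/16+14\epsilon$ in it. So $\mathcal P_r^\phi$ lies in the outer block. Its packing number is $1$ for $r>\epsilon$, and at most $H\le C\epsilon^{-d}\le Cr^{-d_o}$ for $r\le\epsilon$.

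**The bound for $d_s$.** Let $v^\star$ be the base of $y^\star$. Every other arm in $\mathcal P_r^\pi$ has a base $v$ with
$$v\ge v^\star+13\epsilon-12r.\tag{5}$$
The second coordinate rules out the outer block. Each site other than that of $y^\star$ is smaller than it by at least $s$ in some coordinate. So for $r\le s/16$, condition (5) rules out all arms of the other sites. Note that $s/16>28\epsilon$.

If $r\le\epsilon$, the first coordinate in (5) rules out the remaining arms of the site of $y^\star$. Hence $\mathcal P_r^\pi=\{y^\star\}$.

Let $r>\epsilon$. The block at the site of $y^\star$ has diameter $\epsilon$, so it contributes at most one arm to a packing. Any other arm of $\mathcal P_r^\pi$ is a satellite or, only if $r>s/16$, a member of another block. In both cases the coordinate sum of its base exceeds that of $v^\star$ by at most $r$. Together with (5), this gives $\|v-v^\star\|_\infty\le12mr$.

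For $r>28\epsilon$, a packing therefore contains at most $C$ of these arms. For $\epsilon<r\le28\epsilon$, they are all satellites. Their bases lie in $\epsilon\mathbb Z^m$ and so take at most $C$ values, which leaves at most $CM\le Cr^{-d_s}$ arms. Thus $A_r(\mathcal P^\pi_r)\le Cr^{-d_s}$ for all $r\in(0,1)$. ∎
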